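\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\alg}{\mathsf{ALG}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\mech}{{\mathcal M}_{\mathrm{Half}}}

\title{A Simple Almost Well-behaved Mechanism\\ for Online Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online load balancing on related machines, jobs arrive one at a time and
are placed irrevocably on $m$ machines of different speeds, with the goal of a
small makespan. A schedule is almost well-behaved if no machine finishes later
than a machine at least twice as fast. Li, Li and Wu [AAMAS 2019] proved that
such schedules can be produced by a mechanism that is truthful for the jobs
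and has competitive ratio $O(\log m)$, as well as $O(p_{\max}/p_{\min})$ when
the job sizes lie in $[p_{\min},p_{\max}]$.

We give a short, self-contained proof of their theorem. The mechanism is the
Greedy algorithm with the processing time of the new job counted twice. It
needs no rounding or grouping of speeds, and its ratio is at most
$\min\{3\lceil\log_2 m\rceil+3,\ 2p_{\max}/p_{\min}+1\}$. By a separate
argument, we show that every online algorithm that keeps its schedule almost
well-behaved has ratio $\Omega(\log m)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of online load balancing on related machines consists of a set $M$
of $m$ machines and a sequence $J$ of jobs. Machine $i$ has speed $s_i$, job
$j$ has size $p_j$, and running $j$ on $i$ takes time $p_j/s_i$. Each job has
to be placed on a machine before the next one is revealed, and is never moved
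or interrupted. The goal is to finish all the jobs as early as possible.

The oldest algorithm for the problem is Greedy, which puts each job where it
would finish first. Its competitive ratio is $2-\frac1m$ on identical
machines~\cite{Graham66} and $\Theta(\log m)$ on related
machines~\cite{AAFPW97}. Constant ratios on related machines are obtained by
maintaining an estimate of the optimum~\cite{AAFPW97,BCK00}.

In the strategic version, the size of a job is known only to its owner, who
wants a small completion time and a small payment. A mechanism is
\emph{truthful} if no owner gains by reporting a false size. Greedy is truthful
without payments, and Feldman, Fiat and Roytman~\cite{FFR17} reach a constant
ratio truthfully by posting prices on the machines. Li, Li and Wu~\cite{LLW19}
asked what remains possible if the schedule must also respect the order of the
machines' speeds. This paper gives a simpler proof of their main theorem.

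\subsection{Well-behaved Schedules}

Well-behaved schedules, in which faster machines get at least as much work as
slower ones, come from the work of Epstein, Levin and van Stee~\cite{ELS16} on
selfish machines. Li et al.~\cite{LLW19} show that this requirement forces a
ratio of $\Omega(\sqrt m)$ online. They therefore study the following variant.
It compares the \emph{makespans} of machines (workload divided by speed), but
only when their speeds are far apart.

\begin{definition}[\cite{LLW19}]\label{def:awb}
A schedule is \emph{almost well-behaved} if, whenever $s_k\ge 2s_i$, the
makespan of machine $k$ is at least that of machine $i$.
\end{definition}

Their mechanism rounds the speeds to powers of $2$, closes all but one machine
of each speed by infinite prices, and prices the others by a weighted sum of
the gaps between consecutive makespans. The $O(\log m)$ bound is proved by
induction over the speed classes, together with an argument that very slow
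machines are negligible. The bound for bounded sizes takes a second pass over
the classes and a case analysis of the optimal schedule.

\subsection{Our Results}

We prove the main theorem of Li et al.~\cite[Theorem~1.2]{LLW19} without any
of these steps, and with explicit constants.

\begin{theorem}\label{th:main}
There is a deterministic online mechanism that is truthful for jobs, keeps the
schedule almost well-behaved after every arrival, and is
$(3\lceil\log_2 m\rceil+3)$-competitive. If all job sizes lie in
$[p_{\min},p_{\max}]$, then the same mechanism is also
$(2\,\frac{p_{\max}}{p_{\min}}+1)$-competitive.
\end{theorem}

As in the original statement, truthfulness concerns the jobs only. We do not
revisit the special cases with selfish machines
in~\cite[Theorem~1.3]{LLW19}.

Li et al.\ close by asking whether the ratio $O(\log m)$ can be improved. We
show that it cannot, even if truthfulness is dropped. This result is not used
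in the proof of Theorem~\ref{th:main}.

\begin{theorem}[Hardness of Almost Well-behaved Schedules]\label{th:hard}
Every online algorithm that keeps the schedule almost well-behaved (in the
sense of Definition~\ref{def:awb}) after every arrival has competitive ratio
$\Omega(\log m)$.
\end{theorem}

\paragraph{Our Technique.}
Let $C_i$ be the current makespan of machine $i$. Greedy minimizes
$C_i+p_j/s_i$, and we minimize $C_i+2p_j/s_i$. The factor $2$ matches the one
in Definition~\ref{def:awb}, so the invariant follows in one line. Selfish
jobs follow this rule if the price of a machine is half the gap between its
makespan and the largest makespan.

These prices are suggested by~\cite{LLW19}. When consecutive speeds differ by
a factor of exactly $2$, the finite prices used there telescope to ours, up to
a common additive term. Our observation is that the telescoped formula works
as it stands for arbitrary speeds.

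For the competitive ratio, we do not compare speed classes as
in~\cite{AAFPW97,LLW19}. We show that the total unfinished work halves in
every $3\cdot\opt$ units of time, where $\opt$ is the optimal makespan. This
halving idea is borrowed from the analysis by Azar, Naor and Rom~\cite{ANR95}
of Greedy for restricted assignment. The bound for bounded sizes is a single
averaging step in the style of Graham~\cite{Graham66}.

\subsection{Other Related Work}

\paragraph{Posted Prices.}
Dynamic machine prices for this problem are due to Feldman et
al.~\cite{FFR17}. Their prices imitate the Slow-Fit algorithm
of~\cite{AAFPW97}, which prefers slow machines and does not aim at
well-behavior.

\paragraph{Selfish Jobs and Selfish Machines.}
Wang, Xu and Zhang~\cite{WXZ} give a randomized $O(\log m)$-competitive
mechanism that is truthful in expectation for both jobs and machines. It uses
rounded speeds, a doubling estimate of the optimum and randomized rounding.
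Its well-behavior holds in expectation, so it does not imply
Theorem~\ref{th:main}. We know of no earlier proof of the theorem other than
that of Li et al.

\section{Preliminaries}

Speeds and sizes are positive, the speeds are public, and $\log$ means
$\log_2$. Each machine runs its jobs in order of arrival, starting at time $0$
and without idling. We write $C_i(j)$ for the makespan of machine $i$ just
before job $j$ arrives, $C_i$ for its final makespan, and $F_j$ for the
completion time of job $j$. Thus $F_j=C_i(j)+p_j/s_i$ if $j$ goes to $i$. The
makespan of the schedule is $\alg=\max_j F_j$, and $\opt$ is the least
makespan of any schedule of the same jobs, well-behaved or not. An algorithm
is \emph{$c$-competitive} if $\alg\le c\cdot\opt$ on every instance.

\paragraph{Mechanism.}
As in~\cite{FFR17,LLW19}, the current makespans are known when a job arrives.
The job reports a size, and the mechanism at once picks a machine and a charge
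for it. The \emph{cost} of the job is its true completion time plus the charge.
The mechanism is \emph{truthful for jobs} if reporting the true size always
minimizes this cost.

\section{An Almost Well-behaved Mechanism}\label{sec:mech}

This section contains the whole proof of Theorem~\ref{th:main}.

\subsection{Dynamic Prices on Machines}

\paragraph{Mechanism $\mech$.}
Before job $j$ arrives, let $C_{\max}(j)=\max_k C_k(j)$, and post on each
machine $i$ the nonnegative price
\[
\rho_i(j)=\tfrac12\big(C_{\max}(j)-C_i(j)\big).
\]
Assign $j$ to a machine that minimizes completion time plus price for the
reported size, breaking ties arbitrarily, and charge that price.

\medskip

The prices do not depend on the report, and a true report gives the job a
machine of least cost. Hence $\mech$ is truthful for jobs. The cost of job $j$
on machine $i$ is
\[
C_i(j)+\frac{p_j}{s_i}+\rho_i(j)
=\frac12\Big(C_i(j)+\frac{2p_j}{s_i}\Big)+\frac12\,C_{\max}(j).
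\]
Therefore, if $j$ goes to machine $i$, then
\begin{equation}\label{eq:rule}
C_i(j)+\frac{2p_j}{s_i}\ \le\ C_k(j)+\frac{2p_j}{s_k}
\qquad\text{for every machine }k.
\end{equation}
This is all we use about the mechanism from now on.

\paragraph{Example.}
Take two machines with speeds $1$ and $2$ and current makespans $0$ and $2$,
so that the prices are $1$ and $0$. A job of size $3$ would finish at time $3$
on the slow machine and at time $3.5$ on the fast one. Greedy picks the slow
machine and violates Definition~\ref{def:awb}. Under $\mech$ the two costs are
$4$ and $3.5$, and the job goes to the fast machine.

\begin{lemma}\label{lem:awb}
The schedule of $\mech$ is almost well-behaved after every arrival.
\end{lemma}
\begin{proof}
The empty schedule is almost well-behaved. When job $j$ goes to machine $i$,
only the makespan of $i$ grows, so we only need to compare $i$ with machines
$k$ such that $s_k\ge 2s_i$. For these we have $2p_j/s_k\le p_j/s_i$, and
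\eqref{eq:rule} gives $C_i(j)+p_j/s_i\le C_k(j)$, as required.
\end{proof}

\subsection{Competitive Ratio}\label{ssec:ratio}

Makespans never decrease, so \eqref{eq:rule} implies
\begin{equation}\label{eq:finish}
F_j\ \le\ C_k+\frac{2p_j}{s_k}
\qquad\text{for every job $j$ and every machine $k$.}
\end{equation}
Scale the job sizes so that $\opt=1$, and fix an optimal schedule. The jobs it
puts on any machine $k$ have total size at most $s_k$. For $t\ge0$, let
\[
W(t)=\sum_{k\in M}s_k\cdot\max\{C_k-t,\,0\}
\]
be the amount of work that the schedule of $\mech$ performs after time $t$.

\begin{lemma}\label{lem:half}
For every $t\ge0$, we have $W(t+3)\le \frac12W(t)$.
\end{lemma}
\begin{proof}
Consider the jobs $j$ with $F_j>t+3$, and let $N$ be the set of machines on
which the optimal schedule puts them. All work counted by $W(t+3)$ belongs to
these jobs, so $W(t+3)\le\sum_{k\in N}s_k$.

For each $k\in N$, one of these jobs has $p_j\le s_k$, so \eqref{eq:finish}
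gives $C_k\ge F_j-2>t+1$. Thus every machine in $N$ is busy throughout
$[t,t+1]$, and
\[
W(t)\ \ge\ \sum_{k\in N}s_k+W(t+3)\ \ge\ 2\,W(t+3).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:log}
Mechanism $\mech$ is $(3\lceil\log m\rceil+3)$-competitive.
\end{lemma}
\begin{proof}
Let $k$ be a fastest machine and let $L=\lceil\log m\rceil$. Since $\opt=1$,
every job has $p_j\le s_k$, and the total work is $W(0)\le m s_k$. Applying
Lemma~\ref{lem:half} $L$ times gives $s_k(C_k-3L)\le W(3L)\le s_k$, so
$C_k\le 3L+1$. By \eqref{eq:finish}, every job has $F_j\le C_k+2\le 3L+3$.
\end{proof}

\begin{lemma}\label{lem:bounded}
If all job sizes lie in $[p_{\min},p_{\max}]$, then $\mech$ is
$(2\,\frac{p_{\max}}{p_{\min}}+1)$-competitive.
\end{lemma}
\begin{proof}
The machines used by the optimal schedule hold all the work in that schedule,
so $\mech$ cannot give each of them strictly more. Hence one of them, say $k$,
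has $C_k\le1$. As the optimal schedule puts a job on $k$, we have
$s_k\ge p_{\min}$. By \eqref{eq:finish}, every job has
$F_j\le 1+2p_{\max}/p_{\min}$.
\end{proof}

Together with truthfulness, Lemmas~\ref{lem:awb}, \ref{lem:log}
and~\ref{lem:bounded} prove Theorem~\ref{th:main}.

\paragraph{Rounded Speeds.}
Our guarantees hold for the actual speeds. Li et al.\ announce speeds rounded
down to powers of $2$, and obtain makespans that are monotone in the speed when
everything is measured in the announced speeds. This version follows as well,
by running $\mech$ on the rounded speeds. Distinct powers of $2$ differ by a
factor of at least $2$, so Lemma~\ref{lem:awb} gives the monotonicity, and
rounding at most doubles $\opt$.

\section{Hardness of Almost Well-behaved Schedules}\label{sec:hard}

We now show that the logarithm is necessary. In the instance below, the jobs
arrive in phases of increasing size. A phase that avoids the slow machines
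raises the average makespan of the fast ones. A phase that uses a slow machine
needs a gap between the makespans of the two neighboring speed classes. Either
event can happen only $O(\alg)$ times.

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Let $K\ge0$ be an integer with $1+4+\dots+4^K\le m$. For $0\le k\le K$, class
$R_k$ consists of $4^k$ machines of speed $2^{-k}$. Any remaining machines get
speed $2^{-K}$ and join $R_K$. Write $R_{<k}=\bigcup_{l<k}R_l$. The jobs arrive
in phases $K,K-1,\dots,0$, and phase $k$ consists of $4^k$ jobs of size
$2^{-k}$. Placing the jobs of each phase $k$ on distinct machines of $R_k$
shows that $\opt\le1$.

Consider any assignment that is almost well-behaved after every arrival. Call
phase $k$ \emph{fast} if all its jobs go to $R_{<k}$, and \emph{slow}
otherwise. Phase $0$ is always slow.

\smallskip
\emph{There are at most $\alg$ fast phases.}
For $1\le k\le K$, let $A_k$ be the speed-weighted average makespan of $R_{<k}$
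at the end of phase $k$. This is the total workload of $R_{<k}$ divided by its
total speed $2^k-1$. Put $A_{K+1}=0$. When phase $k$ begins, the weighted
average over $R_{<k}\cup R_k$ is $A_{k+1}$. No makespan in $R_k$ exceeds any
makespan in $R_{<k}$, so the average over $R_{<k}$ is then at least $A_{k+1}$.
Hence $A_k\ge A_{k+1}$. If phase $k$ is fast, it adds workload $2^k$ to
$R_{<k}$, and so $A_k\ge A_{k+1}+1$. The number of fast phases is therefore at
most $A_1\le\alg$.

\smallskip
\emph{There are at most $2\cdot\alg$ slow phases.}
Fewer than $4^l$ jobs arrive after phase $l$, so some machine of $R_l$ receives
none of them. Let $\mu_l$ be its makespan, which stays fixed from the end of
phase $l$ onwards. Put $\mu_{-1}=\alg$ and $\mu_{K+1}=0$. The final schedule is
almost well-behaved, so $\mu_{-1}\ge\mu_0\ge\dots\ge\mu_{K+1}$.

For each slow phase $k$, pick one of its jobs that goes to a machine
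$i\in R_l$ with $l\ge k$, and charge the phase to $l$. When this job arrives,
the makespan of $i$ is at least $\mu_{l+1}$, because either $l=K$ or phase
$l+1$ is already over. The final makespan of $i$ is at most $\mu_{l-1}$. The
job takes time $2^{l-k}$ on $i$, so
\[
2^{l-k}\le\mu_{l-1}-\mu_{l+1}.
\]
Different phases charged to $l$ give different positive integers on the left,
so at most $\mu_{l-1}-\mu_{l+1}$ phases are charged to $l$. Summing over
$0\le l\le K$, there are at most $\mu_{-1}+\mu_0\le2\cdot\alg$ slow phases.

\smallskip
Altogether $K+1\le3\cdot\alg$. Taking $K$ as large as possible gives
$\alg/\opt\ge\frac13\lfloor\log_4(3m+1)\rfloor$.
\end{proof}

\section{Conclusion}

Counting the new job twice turns Greedy into an almost well-behaved algorithm,
and prices equal to half the makespan gaps make it truthful for jobs. The
invariant and both competitive ratios in the theorem of Li, Li and Wu then
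follow from the single inequality~\eqref{eq:rule}. We also showed that the
ratio $O(\log m)$ is optimal up to a constant factor among online algorithms
that keep the schedule almost well-behaved.

The lower bound uses the fact that Definition~\ref{def:awb} compares makespans.
Our arguments do not determine the best ratio when a machine at least twice as
fast is only required to have at least as much workload.

\end{document}
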